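# Sharp Bounds and Efficient Inference for Contagion under Latent Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent homophily can mimic contagion, so evidence from one network observed at two waves takes the form of a lower confidence limit under sensitivity restrictions. Clark (2026) gave an asymptotically conservative limit for the controlled direct effect among naturally connected dyads. Under the same causal and dependence assumptions, we construct a limit that is valid on every finite network, with no rate or covariance conditions. Two structural results drive the improvement. First, because outcomes belong to actors, dyadic dissociation forces mutual independence of blocks of egos, and the blocks are single egos when everyone has at least three alters. Clustering on these blocks can halve the actor-sum variance. Second, on networks of sublogarithmic degree, actor-level latent types can reproduce any tie-level confounder. This identifies the best attainable sensitivity bound, which can be strictly larger than the Ding–VanderWeele bound. Our limit attains it asymptotically, and no valid procedure can exceed it, even one that uses the whole adjacency matrix. Without latent confounding, and with a correct working mean model, the limit also attains the local power envelope.

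**MSC:** 62D20, 91D30, 62G15.
**Keywords:** contagion, homophily, sensitivity analysis, dyadic data, partial identification, risk ratio.

## 1. Introduction

An association between the outcomes of linked actors may reflect influence, or it may reflect unmeasured traits that brought the actors together. Observational data do not generally separate these explanations [12]. Sensitivity analysis asks how much of the association must be causal once the strength of latent homophily is restricted [20].

We work in the setting of Clark [5], which has a fixed network and two waves of binary outcomes. The target is the controlled direct effect (CDE) of an alter's earlier state among dyads that are actually tied. Clark's main theorem divides a lower limit for the observed risk ratio by a product of two bounding factors. It uses an actor-sum standard error and gives asymptotic coverage under actor dissociation, four rate conditions and a covariance condition. We strengthen that theorem in three ways.

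1. **Coverage.** Our limit is valid for every network and sample size, without the rate and covariance conditions. The covariance condition fails even on regular graphs of growing degree with independent outcomes.
2. **Bias adjustment.** We replace the product of bounding factors by a larger lower bound $\Theta$. On networks whose maximum degree is of smaller order than the logarithm of their size, no valid procedure can improve on $\Theta$.
3. **Standard error.** Dissociation reduces to independence of blocks of egos. When the blocks are small, as they are in Clark's designs, our limit is asymptotically at least as large as the actor-sum limit. Its sampling margin can be shorter by a factor $\sqrt2$.

The closed-form bound used along the way is due to Ding and VanderWeele [7], once Clark's parameters are translated into theirs; see also [16]. Sjölander [15] determined the sharp bounds in that parametrization for unlinked units. Those results do not settle the network problem, where a dyad's latent type must be a pair of actor types and the two directions of a tie share that pair.

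Dyadic variance estimators of the kind studied in [17] can be too small under heterogeneous means [5, 21]. Yap [22] characterizes the conservative quadratic estimators for a given cone of covariance matrices and proves optimality properties of eigenvalue truncation, a correction also used in [10]. Truncation improves on the actor sum, so we take it as our benchmark. We can go further because the cone that nodal outcomes generate is block diagonal.

Given independent blocks, the passage to finite-sample coverage uses established ideas. These are test inversion for a ratio [8], a preliminary bound on a nuisance parameter [3], Berry–Esseen corrections [2, 6, 11], and projection on design variables to reduce a conservative variance [1, 9]. We claim no novelty for these devices.

Section 2 fixes the setting and recalls Clark's result. Section 3 develops the bounds, and Section 4 gives the confidence limit and its optimality. Section 5 revisits the TARP votes. Proofs are in Appendix A.

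## 2. Notation and Setup

### 2.1 The fixed frame and the target

There are $n$ actors, with binary first-wave states $Z_i$, binary second-wave outcomes $Y_i$, and unobserved categorical types $U_i$. The *frame* is a set of $N$ connected ordered pairs $(i,j)$, $i\ne j$, called *rows*. We call $i$ the ego and $j$ the alter, and write $\mathcal N(i)$ for the alters of $i$. A *tie* is an unordered pair that carries at least one row, and $\Delta$ is the largest number of ties at one actor.

Row $(i,j)$ has exposure $Z_j$, outcome $Y_i$, latent type $(U_i,U_j)$, and a measured stratum $c_{ij}$ in a finite set $\mathcal C$. The *design* comprises the frame, the strata and $Z$. All probabilities are conditional on the design and on $U$.

Cell $(y,c)$ consists of the $Q_{yc}>0$ rows with exposure $y$ and stratum $c$. Let $\hat m_{yc}$ be its mean outcome, and put
$$
m_{yc}=E\hat m_{yc},\qquad w_c=\frac{Q_{0c}+Q_{1c}}N,\qquad \pi_c=\frac{Q_{1c}}{Q_{0c}+Q_{1c}},\qquad P_y=\sum_cw_cm_{yc}.
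$$
The observed risk ratio is $\mathrm{RR}=P_1/P_0$. Hats denote plug-in estimates.

Let $\rho_{ij,y}$ be the probability that $Y_i=1$ when $Z_j$ is set to $y$ and the rest of the design is unchanged. The naturally connected CDE is
$$
\mathrm{CRR}=\sum_{(i,j)}\rho_{ij,1}\Big/\sum_{(i,j)}\rho_{ij,0},
$$
with both sums over rows. We use three assumptions from [5].

**Assumption 2.1 (Finite-frame bridge).** For every row, $\rho_{ij,Z_j}=EY_i$. Each combination $(u,c)$ of latent type and stratum that occurs contains rows of both exposures. The average of $\rho_{ij,y}$ over its rows with exposure $y$ equals the average over all its rows. This common value $r_y(u,c)$ is positive.

**Assumption 2.2 (Sensitivity restrictions).** Constants $R_0,R_1,G_0,G_1\ge1$ are given. In each stratum, let $p_1,p_0,p_A$ be the type distributions among exposed rows, unexposed rows and all rows. For all types $u,u'$ occurring in that stratum,
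$$
r_y(u,c)\le R_y\,r_y(u',c),\qquad p_1(u)\le G_1p_A(u),\qquad p_A(u)\le G_0p_0(u).
$$

**Assumption 2.3 (Actor dissociation).** If two sets of ties have no actor in common, the outcomes on the rows of the first set are independent of those on the rows of the second.

### 2.2 The actor-sum limit

Put $B(a,b)=ab/(a+b-1)$, $B_y=B(R_y,G_y)$ and $BF=B_0B_1$. For a tie $d$, let $e_{yc,d}$ be the sum of $(Y_i-\hat m_{yc})/Q_{yc}$ over the rows of $d$ in cell $(y,c)$. The vector of tie scores is
$$
\hat\phi=\sum_cw_c\,(e_{1c}/\hat P_1-e_{0c}/\hat P_0).
$$
Let $H$ be the actor–tie incidence matrix and $K=H^\top H-I$, so that $K_{dd'}$ indicates whether $d$ and $d'$ meet. Let $K^+$ be $K$ with its negative eigenvalues replaced by zero. The actor-sum and eigenvalue-truncation variances are
$$
\hat\sigma^2_{\rm AS}=\hat\phi^\top H^\top H\hat\phi,\qquad \hat\sigma^2_{\rm ET}=\hat\phi^\top K^+\hat\phi .
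$$
Since $K\preceq K^+\preceq H^\top H$, we have $\hat\sigma_{\rm ET}\le\hat\sigma_{\rm AS}$.

Fix $0<\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$. Clark proves that
$$
L^{\rm AS}=\widehat{\mathrm{RR}}\,\exp(-z\hat\sigma_{\rm AS})/BF
$$
has asymptotic coverage at least $1-\alpha$. In addition to Assumptions 2.1–2.3, that theorem keeps $Q_{yc}/N$ and $P_y$ away from zero and imposes conditions that imply
$$
\Delta/N\to0,\qquad (\Delta/N)^{3/4}=o(s_n),\qquad \operatorname{Var}(\hat m_{yc})=O(s_n^2).\tag{1}
$$
Here $s_n$ is the standard deviation of the linearized $\log\widehat{\mathrm{RR}}$.

## 3. CDE Sensitivity Bounds

### 3.1 A closed-form bound

Suppose a type has exposed share $e$ in stratum $c$. Then $p_1/p_A=e/\pi_c$ and $p_A/p_0=(1-\pi_c)/(1-e)$. The two composition restrictions therefore amount to one:
$$
e\le\bar e_c:=\min\{\pi_cG_1,\ 1-(1-\pi_c)/G_0\}.\tag{2}
$$
Equivalently, $p_1\le\Gamma_cp_0$, where $\Gamma_c=\bar e_c(1-\pi_c)/\{\pi_c(1-\bar e_c)\}$. This is the parameter of [7], whose prevalence-weighted bound reads
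$$
\theta_*=\frac{M_1}{M_0},\qquad M_y=\sum_cw_cf_{yc}m_{yc},
$$
$$
f_{1c}=\pi_c+\frac{1-\pi_c}{B(R_1,\Gamma_c)},\qquad f_{0c}=1-\pi_c+\pi_cB(R_0,\Gamma_c).
$$

### 3.2 The tie-level bound

The bound $\theta_*$ ignores the fact that reversing a row reverses its latent type. To use this fact, we tabulate the two directions of a tie together.

Let $x_{ij}=(c_{ij},Z_j,Y_i)$ if $(i,j)$ is a row, and $x_{ij}=\varnothing$ otherwise. The observed and expected *tie tables* are
$$
\hat\nu(x,x')=N^{-1}\#\{(i,j):\{i,j\}\text{ is a tie},\ x_{ij}=x,\ x_{ji}=x'\},\qquad \nu=E\hat\nu .
$$
For a nonnegative table $\xi$, write $\xi[c]$, $\xi[c,y]$ and $\xi[c,y,o]$ for the mass whose first state has stratum $c$, exposure $y$ and outcome $o$, as indicated. We call these the *row margins*.

A table is *proper* if it is symmetric, every $\xi[c,y]$ is positive, and $\sum_c\xi[c,0,1]>0$. Such a table determines $\pi_c=\xi[c,1]/\xi[c]$, and hence $\bar e_c$.

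**Definition 3.1 (Tie-level bound).** A *decomposition* of a proper table $\xi$ is a finite family of nonnegative tables $\xi_\tau$, with an involution $\tau\mapsto\bar\tau$ and risks $r_y(\tau,c)\in[0,1]$, such that

- (D1) $\sum_\tau\xi_\tau=\xi$ and $\xi_{\bar\tau}(x,x')=\xi_\tau(x',x)$;
- (D2) $\xi_\tau[c,y,1]=r_y(\tau,c)\,\xi_\tau[c,y]$;
- (D3) $\xi_\tau[c,1]\le\bar e_c\,\xi_\tau[c]$ and $r_y(\tau,c)\le R_y\,r_y(\tau',c)$ for all $\tau,\tau',y,c$.

Its *value* is
$$
\sum_{\tau,c}\xi_\tau[c]\,r_1(\tau,c)\Big/\sum_{\tau,c}\xi_\tau[c]\,r_0(\tau,c).
$$
We write $\Theta(\xi)$ for the infimum of the values.

**Proposition 3.1 (Ordering of the bounds).** The infimum is attained with a number of labels $\tau$ bounded in terms of $|\mathcal C|$, and $\Theta$ is lower semicontinuous on proper tables. Under Assumptions 2.1 and 2.2,
$$
\mathrm{CRR}\ \ge\ \Theta(\nu)\ \ge\ \theta_*\ \ge\ \mathrm{RR}/BF .
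$$
The last inequality is strict whenever $R_0,G_0,G_1>1$. The middle inequality is strict, for example, when $R_1,G_0,G_1>1$, there is one stratum, and every tie carries both rows and joins actors with different first-wave states.

Thus $\Theta$ is the value of an optimization problem whose size does not grow with the network. It reduces to $\theta_*$ when risks are not too large and the two directions of a tie are not too strongly associated.

To make this precise, suppose that the stratum $c$ of a row determines the stratum $\bar c$ of its reverse, whenever the reverse is a row. This holds for $c_{ij}=(X_i,X_j)$ with a measured actor covariate $X$. Let $\nu^\circ(x)=\sum_{x'\ne\varnothing}\nu(x,x')$, and let $n_c$ be the total of $\nu^\circ$ over the states in stratum $c$. Define
$$
t(c,1,o)=1,\qquad t(c,0,1)=\frac{B(R_0,\Gamma_c)}{\Gamma_c},\qquad t(c,0,0)=\frac{1-B(R_0,\Gamma_c)m_{0c}}{\Gamma_c(1-m_{0c})}.
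$$

**Proposition 3.2 (When the closed form is exact).** In this setting, suppose $B(R_0,\Gamma_c)m_{0c}<1$ for every $c$. Suppose also that, whenever $n_c>0$,
$$
\nu(x,x')\ge\{1-t(x)t(x')\}\,\nu^\circ(x)\nu^\circ(x')/n_c\tag{3}
$$
for all $x$ in stratum $c$ and $x'$ in stratum $\bar c$. Then $\Theta(\nu)=\theta_*$.

## 4. Estimation and One-Sided Inference

### 4.1 Dissociation with nodal outcomes

Assumption 2.3 seems to allow dependence between two egos who share an alter. Usually it does not, because their outcomes can also be read from two other ties that are disjoint.

**Definition 4.1 (Blocks).** A set of egos is *separable* if it can be divided into two nonempty parts, with one row chosen for each ego, so that no actor appears in chosen rows of both parts. The *blocks* are the maximal sets of egos that are not separable. A row belongs to the block of its ego.

Call the frame *reciprocal* if $(j,i)$ is a row whenever $(i,j)$ is a row and $j$ is an ego. This holds when the network is undirected and rows are selected according to the ego, as in both the simulations and the application of [5].

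**Theorem 4.1 (Dissociation and block independence).** The blocks partition the egos.

(a) In any frame, Assumption 2.3 implies that the outcome vectors of the blocks are mutually independent. It does not imply this for any finer partition.

(b) In a reciprocal frame, distinct egos $i,j$ share a block if and only if $\mathcal N(i)=\{j\}$, or $\mathcal N(j)=\{i\}$, or $\mathcal N(i)\setminus\{j\}$ and $\mathcal N(j)\setminus\{i\}$ are the same singleton.

(c) In any frame where each ego has at least three alters, each block is a single ego.

In cases (b) and (c), Assumption 2.3 is equivalent to mutual independence of the blocks, and each block has at most $4\Delta$ rows.

### 4.2 The confidence limit

Let $\delta N$ be the largest number of rows that belong to one block or involve one actor. In cases (b) and (c) above, $\delta\le4\Delta/N$. Set
$$
\beta=\alpha\sqrt\delta/4,\qquad \alpha'=\alpha-3\beta .
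$$

For a candidate ratio $\theta\ge0$, give a row in stratum $c$ the weight
$$
\gamma_{ij}(\theta)=\begin{cases}w_cf_{1c}/Q_{1c},&Z_j=1,\\ -\theta\,w_cf_{0c}/Q_{0c},&Z_j=0.\end{cases}
$$
Our statistic is $T(\theta)=\sum\gamma_{ij}(\theta)Y_i=\hat M_1-\theta\hat M_0$. It has mean zero at $\theta_*$ and vanishes at $\hat\theta=\hat M_1/\hat M_0$. Let $T_b$ and $T_d$ be the contributions of block $b$ and tie $d$. Suppressing $\theta$, put
$$
\gamma_i=\sum_j\gamma_{ij},\qquad v_b=\sum_{i\in b}|\gamma_i|,\qquad \kappa_1=\max_bv_b,\qquad \kappa_2=\sqrt2\,\delta N\max|\gamma_{ij}| .
$$

We use two scale estimates, both Euclidean distances:
$$
\hat s_1=\operatorname{dist}\{(T_b)_b,\ \mathcal L_1\},\qquad \hat s_2=\operatorname{dist}\{(K^+)^{1/2}(T_d)_d,\ \mathcal L_2\}.
$$
Write $Q_{yc,b}$, $Q_{yc,i}$ and $Q_{yc,d}$ for the cell counts of a block, an ego and a tie.

- The subspace $\mathcal L_1$ is chosen from the design and does not depend on $\theta$. By default it is spanned by the vectors $(Q_{yc,b})_b$. To adjust for an ego feature $h_i$, add the vectors $(\sum_{i\in b}Q_{yc,i}h_i)_b$. Then $\mathcal L_1$ contains $(ET_b)_b$ whenever $EY_i$ is affine in the chosen features. Coverage does not require this working model to be correct.
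- The subspace $\mathcal L_2$ is spanned by the vectors $(K^+)^{1/2}(Q_{yc,d})_d$. We include $\hat s_2$ because some patterns of means make the dyadic estimate the smaller one.

Let $k$ be the larger of the two dimensions, and let $\lambda=(1+k/4)^{1/2}+\beta^{-1/2}$. Define an upper bound for the scale,
$$
\bar s(\theta)=\min\Big\{\hat s_1+\lambda\kappa_1,\ \ \hat s_2+\lambda\kappa_2,\ \ \tfrac12\big(\textstyle\sum_bv_b^2\big)^{1/2}\Big\},
$$
and a critical value,
$$
q(s,\kappa)=\min\Big\{s\,\Phi^{-1}(1-\alpha'+0.56\kappa/s),\ \ s\sqrt{2\log(1/\alpha')}+\tfrac\kappa3\log(1/\alpha')\Big\}.
$$
We take $\Phi^{-1}(x)=\infty$ for $x\ge1$, and an empty supremum to be zero. The proposed limit is $L=\max(L_1,L_2)$, where
$$
L_1=\inf\Big\{\theta\ge0:\ T(\theta)\le\sup_{0<s\le\bar s(\theta)}q(s,\kappa_1(\theta))\Big\},
$$
$$
L_2=\inf\big\{\Theta(\xi):\ \xi\text{ proper},\ \|\xi-\hat\nu\|_2^2\le8\delta/\beta\big\}.
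$$

The next assumption is needed only to describe the size of $L$ in large samples.

**Assumption 4.1 (Regular sequence).** The set $\mathcal C$ and the sensitivity parameters are fixed, $k$ is bounded, $Q_{yc}/N$ and $P_y$ are bounded away from zero, and $\delta\to0$.

Write $\sigma^2=\operatorname{Var}T(\theta_*)$ and $\omega=\kappa_1(\theta_*)$.

**Theorem 4.2 (One-sided inference under actor sharing).** Let Assumptions 2.1–2.3 hold.

(a) For every design,
$$
P(\mathrm{CRR}\ge L)\ge1-\alpha .
$$

Under Assumption 4.1 the following also hold.

(b) We have
$$
\log L\ \ge\ \log(\widehat{\mathrm{RR}}/BF)-\{z+o_p(1)\}\hat\sigma_{\rm ET}-O_p(\delta^{3/4}).
$$

(c) We have $L\ge\theta_*-O_p(\sqrt\delta)$. If $\nu\to\nu_\infty$, then $L\ge\Theta(\nu_\infty)-o_p(1)$.

(d) Suppose $\sigma>0$, $\omega=o(\delta^{1/4}\sigma)$, and $(ET_b(\theta_*))_b$ lies within $o(\sigma)$ of $\mathcal L_1$. Then, for every $h>0$,
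$$
\liminf P(L>\theta_*-h\sigma/M_0)\ge\Phi(h-z).
$$

Consider the frames of Theorem 4.1(b) and (c), with the default $\mathcal L_1$. Clark's conditions then imply Assumption 4.1, and (1) makes the remainder in (b) $o_p(s_n)$. So $L$ is asymptotically at least as large as $L^{\rm AS}$ and its eigenvalue-truncated version. When $R_0,G_0,G_1>1$, part (c) and Proposition 3.1 show that it exceeds both by an amount that does not vanish.

The finite-sample corrections can be substantial in small networks. A simpler limit is available when a normal approximation is acceptable.

**Corollary 4.1 (Block-clustered normal limit).** Under Assumptions 2.1–2.3 and 4.1, if $\sigma>0$ and $\omega=o(\sigma)$, then
$$
\liminf P\big[\mathrm{CRR}\ge\hat\theta\exp\{-z\hat s_1(\hat\theta)/\hat M_1\}\big]\ge1-\alpha .
$$

### 4.3 Optimality

Fix a sequence of designs. A *specification* consists of latent types, an outcome law and probabilities $\rho_{ij,y}$. A competing limit $L'$ may be any function of the design and the outcomes, and may be randomized.

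Call $L'$ *honest* if $\liminf P(\mathrm{CRR}\ge L')\ge1-\alpha$ along every sequence of specifications that satisfy Assumptions 2.1 and 2.2 and have independent outcomes with means bounded away from zero and one. This asks less than Theorem 4.2(a) delivers.

**Theorem 4.3 (No honest limit does better).** Let Assumption 4.1 hold, and let the outcomes be independent with means in $[\eta_0,1-\eta_0]$ for some $\eta_0>0$. Let $L'$ be honest.

(a) Suppose $R_0,R_1,G_0,G_1>1$, $\Delta=o(\log N)$ and $\nu\to\nu_\infty$. Then, for every $\epsilon>0$,
$$
\limsup P\{L'>\Theta(\nu_\infty)+\epsilon\}\le\alpha .
$$

(b) Suppose $R_0=R_1=1$, $\sigma>0$ and $\omega=o(\sigma)$. Then, for every $h>0$,
$$
\limsup P(L'>\theta_*-h\sigma/M_0)\le\Phi(h-z).
$$
For arbitrary sensitivity parameters, the same bound holds for limits that are honest for $\theta_*$ in place of $\mathrm{CRR}$.

Part (a) applies to every given sequence of sparse designs, since convergence of $\nu$ can always be arranged along subsequences. Together with Theorem 4.2(c), it shows that the tie table contains all the information relevant to the first-order bound.

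**Example 4.1 (Regular graphs).** Take a $D$-regular graph with $3\le D=o(n)$ and adjacency matrix $A$. Retain all rows, use one stratum, and allow no confounding. Generate $Z$ by fair coin tosses and then hold it fixed. Let the outcomes be independent Bernoulli$(p)$, with $0<p<1$.

With probability tending to one over $Z$, we have $\sigma^2\sim4p(1-p)/N$ and the conditions of Theorem 4.2(d) hold. So $L$ attains the envelope in Theorem 4.3(b). The earlier limits behave as follows.

- If $D\to\infty$, the last condition in (1) fails, and Clark's theorem does not apply.
- If $D$ is fixed, then $\hat\sigma_{\rm AS}^2/s_n^2\to2$.
- If $D$ is fixed and the eigenvalues of $DI+A$ are at least $\mu\ge1$, then $\hat\sigma_{\rm ET}^2/s_n^2\ge2(1-1/\mu)-o_p(1)$. Truncation thus recovers little of the loss on good expanders of large degree.

## 5. Case Study: The TARP Votes

Clark analyzes the 2008 House bailout votes using 6,043 rows in four party strata, with $\widehat{\mathrm{RR}}=1.155$. The tables in [5] imply exposed shares of about 0.56, 0.32, 0.57 and 0.27 in the D–D, D–R, R–D and R–R strata. The strong restriction is $(R_1,R_0,G_1,G_0)=(1.54,1.82,1.30,1.31)$. The mild and moderate restrictions keep one quarter and one half of each excess over one.

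| Restriction | $BF$ in [5] | $\widehat{\mathrm{RR}}/\hat\theta$ | Point bound in [5] | $\hat\theta$ |
|---|---|---|---|---|
| Mild | 1.021 | 1.016 | 1.131 | 1.136 |
| Moderate | 1.071 | 1.054 | 1.079 | 1.096 |
| Strong | 1.219 | 1.161 | 0.947 | 0.995 |

Our entries use rounded published inputs, so their last digits are approximate.

The frame is reciprocal. By Theorem 4.1, dissociation already makes the second votes mutually independent, apart from blocks involving members with at most two collaborators. Before bias adjustment, Clark reports an actor-sum endpoint of 1.039 and an ego-bootstrap endpoint of 1.080. Since $1.080/1.054>1$, the finding may survive the moderate restriction, under which the actor-sum limit is 0.971. This is only an indication: we have not computed $L$ or the limit of Corollary 4.1 from the individual records.

## 6. Discussion

Both gains come from the fact that outcomes and latent types belong to actors. For outcomes, this turns dyadic dissociation into block independence. For latent types, it links the two directions of a tie and, on sparse networks, imposes no further restriction. The first finding also carries a warning: an analyst who doubts that neighbors' outcomes are conditionally independent should doubt Assumption 2.3.

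The results have limits. We prove optimality of $\Theta$ only for $\Delta=o(\log N)$, and local optimality for the causal ratio only without confounding. The comparison with $L^{\rm AS}$ is asymptotic, and we report no simulations. In a nonreciprocal frame with egos of degree one or two, blocks can be large; coverage persists, but the comparison needs $\delta\to0$. Finally, we give no algorithm for the optimization defining $L_2$. The explicit component $L_1$ satisfies all of Theorem 4.2 except the statement involving $\Theta$.

## Appendix A. Proofs

### A.1 The bounds

**Proof of Proposition 3.1.** *Attainment and semicontinuity.* Split any label with $\bar\tau=\tau$ into two equal halves, so that labels come in pairs. Each pair contributes a table, a numerator and a denominator, which together form a vector of dimension $(4|\mathcal C|+1)^2+2$. Rescaling a pair preserves (D2) and (D3). By Carathéodory's theorem for cones, that many pairs suffice to give the same total table and value.

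With the number of labels bounded, decompositions of a convergent sequence of tables have a convergent subsequence. The constraints are closed, and the denominator is at least $\sum_c\xi[c,0,1]$. This gives attainment and lower semicontinuity.

*First inequality.* Split $\nu$ according to $\tau=(U_i,U_j)$. Use the risks of Assumption 2.1, and use $m_{yc}$ where $(\tau,c)$ has no rows. Because $m_{yc}$ is an average of the other risks, (2) shows that this is a decomposition. Its value is $\mathrm{CRR}$.

*Second inequality.* This is the argument of [7]. Fix a decomposition and a stratum, drop $c$, and let $p_y(\tau)=\nu_\tau[c,y]/\nu[c,y]$. By (D3), $p_0=p_1/\Gamma+(1-1/\Gamma)p'$ for a distribution $p'$. Any two averages of $r_y$ are within a factor $R_y$ of each other, so
$$
\sum r_yp_0\ \ge\ \Big(\frac1\Gamma+\frac{1-1/\Gamma}{R_y}\Big)\sum r_yp_1=\frac{\sum r_yp_1}{B(R_y,\Gamma)}.\tag{4}
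$$
Now $\sum r_yp_y=m_y$ and $p_A=\pi p_1+(1-\pi)p_0$. Hence $\sum r_1p_A\ge f_1m_1$ and $\sum r_0p_A\le f_0m_0$. Summing over strata gives $\Theta(\nu)\ge\theta_*$.

In the stated example, $p_0(\tau)=p_1(\bar\tau)$. So $p_0\le\Gamma p_1$ as well, and the two distributions have the same support. Equality in (4) for $y=1$ needs $\sum r_1p'=m_1/R_1$. This forces $\max r_1\le m_1$, so $r_1=m_1$ on the support of $p_1$. That support contains the support of $p'$, which contradicts $R_1>1$. Since the infimum is attained, $\Theta(\nu)>\theta_*$.

*Third inequality.* Put $g_1=\bar e/\pi\le G_1$ and $g_0=(1-\pi)/(1-\bar e)\le G_0$. Then $\Gamma=g_0g_1$ and $\pi+(1-\pi)/\Gamma=1/g_1$. Substitution gives
$$
f_1=\frac1{B(R_1,g_1)}\ge\frac1{B_1},\qquad f_0=B\Big(1+\frac{R_0-1}{g_1},\,g_0\Big)\le B_0 .\tag{5}
$$
If $R_0,G_0,G_1>1$, then $g_1>1$ and the second inequality in (5) is strict. ∎

**Proof of Proposition 3.2.** Use labels $(a,a')\in\{+,-\}^2$, with reversal as the involution. Put $t_+=t$ and $t_-=1-t$, both of which lie in $[0,1]$.

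For $x$ in stratum $c$, $x'$ in stratum $\bar c$ and $(a,a')\ne(+,+)$, set
$$
\nu_{aa'}(x,x')=t_a(x)t_{a'}(x')\,\nu^\circ(x)\nu^\circ(x')/n_c .
$$
Give the rest of $\nu(x,x')$ to $(+,+)$. This is nonnegative by (3).

Let $\zeta_c(a')=\sum_{x'}\nu^\circ(x')t_{a'}(x')/n_c$, summed over stratum $\bar c$, or $\zeta_c(a')=1/2$ if $n_c=0$. Set $\nu_{aa'}(x,\varnothing)=\nu(x,\varnothing)t_a(x)\zeta_c(a')$, and define the entries $(\varnothing,x)$ by symmetry. Then every label has row margins $\nu[x]\,t_a(x)\zeta_c(a')$.

Within a stratum, the class $a=+$ therefore contains all exposed rows and a fraction $1/\Gamma$ of the unexposed rows. Assign it the risks $r_1=m_1$ and $r_0=B(R_0,\Gamma)m_0$. Assign the class $a=-$ the same risks divided by $R_1$ and $R_0$. The definition of $t$ and the identity in (4) give (D2), and (D3) is immediate. Equality holds in (4) for both arms, so the value is $\theta_*$. ∎

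### A.2 Block independence

**Proof of Theorem 4.1.** Separate the set of all egos if possible, and repeat within each part until no part is separable. A separation of a set induces one of any subset that meets both sides. So a nonseparable set is never cut, and the final parts are exactly the blocks.

(a) At each step the chosen rows give two actor-disjoint sets of ties. By Assumption 2.3, the outcome vectors of the two sides are independent. Induction gives mutual independence of the final parts.

Now let $b$ be a block with at least two egos. Draw its outcomes uniformly from the vectors of even parity, and let all other outcomes be independent fair coins. Consider two actor-disjoint sets of ties. If their rows do not reveal all of $b$, the revealed outcomes are independent coins. If they do, one set reveals all of $b$ and the other none of it, because $b$ is not separable. So Assumption 2.3 holds, although $b$ cannot be divided into independent parts.

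(b) Rows $(i,a)$ and $(j,a')$ are disjoint exactly when $a\ne j$, $a'\ne i$ and $a\ne a'$. The listed cases are therefore those in which no row of $i$ is disjoint from a row of $j$. In those cases $\{i,j\}$ is not separable and lies in a block.

Otherwise, take disjoint rows and start with $S=\{i,a\}$ and $S'=\{j,a'\}$. By reciprocity, every ego in either set has an alter in the same set. While some unassigned ego has an assigned alter, add the ego to that alter's set. When this stops, all alters of the unassigned egos are themselves unassigned, and we add all unassigned actors to $S$. Every ego now has a row within its own set, so $i$ and $j$ lie in different blocks.

(c) Let $P$ contain at least two egos. If some $i\in P$ has an alter $a\notin P$, choose the row $(i,a)$ for $i$. Each other ego in $P$ has an alter outside $\{i,a\}$, so $P$ is separable.

Otherwise the rows form a digraph on $P$ with minimum out-degree at least three. Thomassen [18] proved that every such digraph has two vertex-disjoint directed cycles $C_1$ and $C_2$. Let $P'$ be the set of vertices that can reach $C_1$ by a directed path avoiding $C_2$. Each vertex of $P'$ has an out-neighbor in $P'$, and each vertex of $C_2$ has one in $C_2$. The remaining vertices have no out-neighbor in $P'$. Hence $P'$ and $P\setminus P'$ separate $P$.

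In cases (b) and (c), rows of distinct egos in one block always meet. Two actor-disjoint sets of ties therefore never reveal outcomes from the same block, and block independence implies Assumption 2.3. Moreover, every row of a block involves an actor from any one fixed row of that block. Each actor is in at most $2\Delta$ rows, which gives the bound $4\Delta$. ∎

### A.3 Coverage

**Lemma A.1 (Scale and table estimates).** Under Assumption 2.3, at $\theta=\theta_*$ and for $\ell=1,2$,
$$
\operatorname{Var}\hat s_\ell\le\kappa_\ell^2,\qquad E\hat s_\ell\ge\sigma-(1+k/4)^{1/2}\kappa_\ell .
$$
Also $E\|\hat\nu-\nu\|_2^2\le8\delta$.

*Proof.* Write $\hat s_\ell=\operatorname{dist}(A_\ell Y,\mathcal L_\ell)$ for a fixed matrix $A_\ell$. We first show that
$$
\operatorname{tr}\operatorname{Cov}(A_\ell Y)\ge\sigma^2,\qquad \sum_b\Big(\sum_{i\in b}|(A_\ell^\top u)_i|\Big)^2\le\kappa_\ell^2\quad\text{for }\|u\|\le1.\tag{6}
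$$
For $\ell=1$, the trace equals $\sigma^2$ by Theorem 4.1. The second bound holds because $(A_1^\top u)_i=u_b\gamma_i$ for $i\in b$.

For $\ell=2$, let $\Sigma$ be the covariance matrix of $(T_d)_d$. Dissociation gives $\sigma^2=\operatorname{tr}(K\Sigma)\le\operatorname{tr}(K^+\Sigma)$. Since $K^+\preceq H^\top H$, we have $(K^+)^{1/2}=CH$ for a contraction $C$. It is thus enough to prove the second bound with $H$ in place of $(K^+)^{1/2}$. The $i$th coordinate is then $\sum_j\gamma_{ij}(u_i+u_j)$. Cauchy–Schwarz within blocks bounds the sum in (6) by
$$
\max|\gamma_{ij}|^2\,\delta N\sum_{(i,j)}2(u_i^2+u_j^2)\le\kappa_2^2 .
$$

By (6) and block independence, $\operatorname{Var}(u^\top A_\ell Y)\le\kappa_\ell^2/4$ for every unit vector $u$. Projecting out $\mathcal L_\ell$ therefore leaves $E\hat s_\ell^2\ge\sigma^2-k\kappa_\ell^2/4$.

Next, $\hat s_\ell$ is the maximum of $u^\top A_\ell Y$ over $u\perp\mathcal L_\ell$ with $\|u\|\le1$. Let $u$ be a maximizer, and let $\hat s_\ell^{(b)}$ be the statistic after block $b$ is independently redrawn. Then $\hat s_\ell-\hat s_\ell^{(b)}\le\sum_{i\in b}|(A_\ell^\top u)_i|$. The Efron–Stein inequality [4, Theorem 3.1] gives
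$$
\operatorname{Var}\hat s_\ell\le\sum_bE(\hat s_\ell-\hat s_\ell^{(b)})_+^2\le\kappa_\ell^2 .
$$
Hence $(E\hat s_\ell)^2\ge\sigma^2-(1+k/4)\kappa_\ell^2$, which implies the bound on the mean.

Finally, $N\hat\nu$ is a sum over ties of vectors of norm at most two. Terms from disjoint ties are independent, and at most $2N\Delta$ ordered pairs of ties meet. So $E\|\hat\nu-\nu\|_2^2\le8\Delta/N\le8\delta$. ∎

**Proof of Theorem 4.2(a).** By Theorem 4.1, $T(\theta_*)=\sum_b(T_b-ET_b)$ is a sum of independent centered variables bounded by $\omega$. Suppose $\sigma>0$. Their third absolute moments sum to at most $\omega\sigma^2$. The Berry–Esseen inequality with constant $0.56$ [14] and Bernstein's inequality [4, Theorem 2.10] give, for $x>0$,
$$
P\{T(\theta_*)>\sigma x\}\le1-\Phi(x)+0.56\,\omega/\sigma,\qquad P\{T(\theta_*)>\sigma\sqrt{2x}+\omega x/3\}\le e^{-x}.
$$
Thus $T(\theta_*)\le q(\sigma,\omega)$ with probability at least $1-\alpha'$.

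We always have $\sigma^2\le\sum_bv_b^2/4$. By Lemma A.1 and Chebyshev's inequality, $\sigma\le\bar s(\theta_*)$ with probability at least $1-2\beta$. On these two events, $L_1\le\theta_*$. If $\sigma=0$, then $T(\theta_*)=0$ and $L_1\le\theta_*$ almost surely.

By Lemma A.1 and Markov's inequality, $L_2\le\Theta(\nu)$ with probability at least $1-\beta$. The error probabilities total at most $\alpha$, and Proposition 3.1 completes the proof. ∎

### A.4 Size of the limit

In this subsection $C$ denotes constants that do not depend on $n$. Under Assumption 4.1, block independence gives $\operatorname{Var}\hat m_{yc}\le C\delta$. So $\hat\theta-\theta_*=O_p(\sqrt\delta)$, and we may work on the event that $\hat M_y$ and $\hat P_y$ are bounded away from zero.

**Lemma A.2 (Inverting the test).** Under Assumptions 2.3 and 4.1, for $\ell=1,2$, the functions $\hat s_\ell$ and $\lambda\kappa_\ell$ are $C\sqrt\delta$-Lipschitz in $\theta$ and at most $C(1+\theta)\sqrt\delta$. Moreover,
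$$
L_1\ge\hat\theta-\frac{\{z+o_p(1)\}\hat s_\ell(\hat\theta)+O_p\{\lambda\kappa_\ell(\hat\theta)\}}{\hat M_0}.\tag{7}
$$

*Proof.* The weights are affine in $\theta$, with coefficients of size at most $C/N$. Summing such terms by block or by actor gives a vector with maximum norm at most $C\delta$ and $\ell_1$ norm at most $C$. Its Euclidean norm is at most $C\sqrt\delta$. Together with $K^+\preceq H^\top H$, this proves the claims about $\hat s_\ell$. The claims about $\lambda\kappa_\ell$ follow from $\lambda\delta=O(\delta^{3/4})$.

Fix $\epsilon\in(0,1)$. Since $\alpha'\to\alpha$, eventually $q(s,\kappa)\le(z+\epsilon)s+C_\epsilon\kappa$ for all $s$ and $\kappa$. To see this, use the first term of $q$ when $\kappa/s$ is small and the second otherwise. Now $\kappa_1\le\kappa_2$ and $\lambda\to\infty$. So, for some $\epsilon_n\to0$, the threshold defining $L_1$ is eventually at most
$$
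F(\theta)=(z+\epsilon_n)\hat s_\ell(\theta)+(z+2)\lambda\kappa_\ell(\theta).
$$
The function $F$ is $C\sqrt\delta$-Lipschitz, and $T(\theta)=\hat M_0(\hat\theta-\theta)$. Hence $T(\theta)>F(\theta)$ whenever $\hat\theta-\theta>F(\hat\theta)/(\hat M_0-C\sqrt\delta)$. This is (7). ∎

**Proof of Theorem 4.2(b).** Take logarithms in (7) with $\ell=2$:
$$
\log L\ge\log\hat\theta-\{z+o_p(1)\}\hat s_2(\hat\theta)/\hat M_1-O_p(\delta^{3/4}).\tag{8}
$$
By (5), the numbers $a_{1c}=B_1f_{1c}-1$ and $a_{0c}=1-f_{0c}/B_0$ are nonnegative. Put $X_y=\sum_cw_ca_{yc}\hat m_{yc}/\hat P_y$ and $X=X_0+X_1$. Then $X_1\le B_1-1$ and $X_0\le1-1/B_0$, and
$$
\log\hat\theta-\log(\widehat{\mathrm{RR}}/BF)=\log\frac{1+X_1}{1-X_0}\ge\frac X{B_1}.\tag{9}
$$

Write $\|v\|_+^2=v^\top K^+v$. The definition of $\mathcal L_2$ lets us subtract cell means, so
$$
\hat s_2(\hat\theta)/\hat M_1\le\Big\|\sum_cw_c\big(f_{1c}e_{1c}/\hat M_1-f_{0c}e_{0c}/\hat M_0\big)\Big\|_+ .
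$$
We have $|f_{yc}/\hat M_y-1/\hat P_y|\le C(a_{yc}+X_y)$, and
$$
\|e_{yc}\|_+^2\le\|He_{yc}\|_\infty\|He_{yc}\|_1\le C\delta\,\hat m_{yc}.
$$
The triangle inequality and Cauchy–Schwarz give $\hat s_2(\hat\theta)/\hat M_1\le\hat\sigma_{\rm ET}+C\sqrt{\delta X}$. Combine this with (8), (9) and $X/B_1-C\sqrt{\delta X}\ge-C'\delta$. ∎

**Proof of Theorem 4.2(c).** The first claim follows from Lemma A.2. For the second, $\hat\nu\to\nu_\infty$ in probability, $\nu_\infty$ is proper, and $\delta/\beta\to0$. Lower semicontinuity of $\Theta$ gives $L_2\ge\Theta(\nu_\infty)-o_p(1)$. ∎

**Proof of Theorem 4.2(d).** By Berry–Esseen, $T(\theta_*)/\sigma$ is asymptotically standard normal. So $\hat\theta-\theta_*=T(\theta_*)/\hat M_0=O_p(\sigma)$.

The condition on $\mathcal L_1$ gives $E\hat s_1^2(\theta_*)\le\sigma^2+o(\sigma^2)$. Lemma A.1 then gives $\hat s_1(\theta_*)\le\sigma+o_p(\sigma)$, and by hypothesis $\lambda\omega=o(\sigma)$. The Lipschitz bounds transfer both estimates to $\hat\theta$. By (7),
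$$
L\ge\theta_*+\{T(\theta_*)-z\sigma-o_p(\sigma)\}/M_0,
$$
which proves the claim. ∎

**Proof of Corollary 4.1.** Again $T(\theta_*)/\sigma$ is asymptotically standard normal, and $\log(\hat\theta/\theta_*)=\{T(\theta_*)+o_p(\sigma)\}/\hat M_1$. Lemma A.1 and the Lipschitz bound give $\hat s_1(\hat\theta)\ge\sigma-o_p(\sigma)$. So the limit is at most $\theta_*\le\mathrm{CRR}$ with probability at least $1-\alpha-o(1)$. ∎

### A.5 Optimality

Suppose actor types and an outcome law are given, and each occurring $(u,c)$ contains both exposures. Let $r_y(u,c)$ be the average of $EY_i$ over its rows with exposure $y$. Set $\rho_{ij,Z_j}=EY_i$, and set $\rho_{ij,y}=r_y(u,c)$ for $y\ne Z_j$. Different rows of an ego correspond to different interventions, so these choices do not conflict. If the risks are positive, Assumption 2.1 holds. We call this the *completion* of the types and the law.

**Proof of Theorem 4.3(a).** We express the true law as a mixture of outcome laws, almost all of which belong to specifications with $\mathrm{CRR}\le\Theta(\nu_\infty)+\epsilon$.

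*Step 1: a decomposition with slack.* Let $(\nu_\tau,r)$ attain $\Theta(\nu_\infty)$. In this step $m,\pi,\bar e$ denote limiting values, so $\pi_c<\bar e_c$ and $m_{yc}\ge\eta_0$.

For a table $\xi$ and risk arrays $a,a'$, let $\xi\langle a,a'\rangle$ be the table obtained by redrawing outcomes independently, using $a$ for the first row and $a'$ for its reverse. Strata, exposures and absent rows are left unchanged. For small $\varepsilon>0$, put $r'=(1-\varepsilon)r+\varepsilon m$ and
$$
\nu'_\tau=(1-\sqrt\varepsilon)\big\{(1-\varepsilon)\nu_\tau+\varepsilon\,\nu_\tau\langle m,m\rangle+\varepsilon^2\,\nu_\infty\langle r'(\tau),r'(\bar\tau)\rangle\big\}.
$$
Each $\nu'_\tau$ has positive mass in every cell, risks exactly $r'$, and exposed shares strictly below $\bar e_c$.

Add one self-paired label, with table $\nu_\infty-\sum_\tau\nu'_\tau=\sqrt\varepsilon\,\nu_\infty+O(\varepsilon)$. Because the true outcomes are independent and nondegenerate, redrawing outcomes stays within the support of $\nu_\infty$. So this table is nonnegative for small $\varepsilon$. The tables $\nu_\infty\langle m,m\rangle$ and $\nu_\infty$ have the same row margins. The new label therefore has row margins $\sqrt\varepsilon\,\nu_\infty[\cdot]+O(\varepsilon^2)$, risks $m+O(\varepsilon^{3/2})$, and exposed shares $\pi+O(\varepsilon^{3/2})$.

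The risks $r'$, together with $m$, satisfy the risk inequalities in (D3) with slack at least $\varepsilon(R_y-1)\eta_0$. So for small $\varepsilon$ we have a decomposition in which every cell is positive and every inequality in (D3) is strict. This remains true if $m$ is listed among the risks. Its value tends to $\Theta(\nu_\infty)$ as $\varepsilon\to0$.

Fix such a decomposition $(\nu'_\tau)$ with value below $\Theta(\nu_\infty)+\epsilon/2$. Identify its labels with $\mathbb Z_J$, where $J\ge2$.

*Step 2: encoding tie labels in actor types.* Fix an outcome vector $o$ whose tie table is within $\zeta$ of $\nu_\infty$, where $\zeta>0$ is small. Independently for each tie, choose an orientation with states $(x,x')$ and give it label $\tau$ with probability $\nu'_\tau(x,x')/\nu_\infty(x,x')$. Use any label if the denominator is zero. Give the reverse orientation the label $\bar\tau$. By (D1), the same probability formula holds for both orientations.

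We split each label between the two actors by additive secret sharing (cf. [13]). Let $V=\lfloor\log N/(8\log J)\rfloor$, so that $\Delta/V\to0$. Give each actor an independent uniform color $\chi_i\in\{1,\dots,V\}$. Call a tie $\{i,j\}$ *clean* if $\chi_i\ne\chi_j$, no other neighbor of $i$ has color $\chi_j$, and no other neighbor of $j$ has color $\chi_i$.

Each actor also receives a key $\psi_i\in\mathbb Z_J^V$. For a clean tie with $\chi_i<\chi_j$, draw $\psi_i(\chi_j)$ and $\psi_j(\chi_i)$ uniformly, subject to their sum being the label of $(i,j)$. No key entry is used by two clean ties. Draw all other entries independently and uniformly, and set $U_i=(\chi_i,\psi_i)$.

There are $n_U=V^2J^{2V}\le V^2N^{1/4}$ possible pair types. A pair type $u$ with distinct colors decodes to a label $\tau(u)$: add the two relevant key entries, and apply the involution if the first color is the larger. Each label is decoded from equally many types.

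Condition on all colors and labels. For a clean tie, $(\psi_i,\psi_j)$ is uniform subject to its one linear constraint, since every other constraint involves a separate entry of a third actor's key. For any other tie the pair is uniform. Given any two distinct endpoint colors, a tie is clean with probability at least $1-2\Delta/V$. The expected number of rows with type $u$ and state $x$ is therefore
$$
\frac{NJ}{n_U}\big\{\nu'_{\tau(u)}[x]+O(\zeta)+o(1)\big\}\qquad\text{or}\qquad\frac N{n_U}\big\{\nu_\infty[x]+O(\zeta)\big\},\tag{10}
$$
according as the colors in $u$ are distinct or equal. The errors are uniform in $u$, $x$ and $o$.

Each $U_i$ is a function of independent variables located within distance two of $i$. Each count in (10) thus has variance $O(N\Delta^5)$. By Chebyshev's inequality and a union bound, the probability that some count differs from its mean by more than $\zeta N/n_U$ is
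$$
O\{n_U^3\Delta^5/(\zeta^2N)\}=o(1).
$$
So for large $n$ there is an assignment $U(o)$ whose actual counts satisfy (10).

*Step 3: an admissible specification.* For $0<\eta<\eta_0$, let $P_o$ be the law that flips each coordinate of $o$ independently with probability $\eta$. Take the completion of $U(o)$ and $P_o$.

By (10), each type with distinct colors has exposed shares and risks within $O(\zeta+\eta)+o(1)$ of those of its label. Each type with equal colors is equally close to $\pi$ and $m$, and these types carry a fraction $O(1/V)$ of the rows. Step 1 provided positive cells and strict inequalities. Hence, for small enough $\zeta$ and $\eta$ and all large $n$, Assumptions 2.1 and 2.2 hold and $\mathrm{CRR}\le\Theta(\nu_\infty)+\epsilon$, uniformly in $o$.

Applying honesty to the worst such $o$ at each $n$ gives
$$
\max_oP_o\{L'>\Theta(\nu_\infty)+\epsilon\}\le\alpha+o(1).\tag{11}
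$$

*Step 4: mixing.* Draw the $o_i$ independently with means $(EY_i-\eta)/(1-2\eta)$. The resulting mixture of the laws $P_o$ is exactly the true law. The expected tie table of $o$ is $\nu+O(\eta)$. If $\eta$ is small relative to $\zeta$, Lemma A.1 shows that the table of $o$ is within $\zeta$ of $\nu_\infty$ with probability tending to one. Since $L'$ does not depend on the latent types, averaging (11) proves the claim. ∎

**Proof of Theorem 4.3(b).** Write $p_i=EY_i$ and $\gamma_i=\gamma_i(\theta_*)$, and fix $h'>h$. Let $P'$ have independent outcomes with means
$$
p_i'=p_i-h'\gamma_ip_i(1-p_i)/\sigma .
$$
These means converge uniformly to the $p_i$, and $E'T(\theta_*)=-h'\sigma$. The closed-form bound under $P'$ is therefore $\theta_*-\{h'+o(1)\}\sigma/M_0$.

Complete $P'$ using a single latent type. When $R_0=R_1=1$, this bound equals the resulting $\mathrm{CRR}$. In either case of the theorem, honesty gives $P'(L'>\theta_*-h\sigma/M_0)\le\alpha+o(1)$.

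The likelihood ratio is $dP'/dP=\prod_i\{1-h'\gamma_i(Y_i-p_i)/\sigma\}$. Under $P$, the sum $\sum_i\gamma_i^2(Y_i-p_i)^2/\sigma^2$ has mean one and variance at most $\omega^2/\sigma^2$. Hence
$$
\log(dP'/dP)=-h'T(\theta_*)/\sigma-h'^2/2+o_p(1).
$$
By the Neyman–Pearson lemma and Le Cam's third lemma [19, Chapter 6], any event of $P'$-probability at most $\alpha+o(1)$ has $P$-probability at most $\Phi(h'-z)+o(1)$. Let $h'\downarrow h$. ∎

**Verification of Example 4.1.** Here $\theta_*=1$, $N=nD$ and $\delta=2/n$. Also $\gamma_i=x_i/\{N\pi(1-\pi)\}$, where $x=A(Z-\pi\mathbf 1)$.

The quadratic form $\|A(Z-\mathbf 1/2)\|^2$ has mean $N/4$ and variance at most $\operatorname{tr}A^4\le nD^3$. It exceeds $\|x\|^2$ by $nD^2(\pi-1/2)^2=O_p(D^2)$. Thus $\|x\|^2\sim N/4$, which gives the stated $\sigma^2$. Hoeffding's inequality gives $\max|x_i|=O_p(\sqrt{D\log n})$, so $\omega/\sigma=O_p(\sqrt{\log n/n})$. The mean vector $(p\gamma_i)_i$ lies in the default $\mathcal L_1$.

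Next, $\operatorname{Var}\hat m_1\ge p(1-p)/n$, whereas $s_n^2=\sigma^2/p^2$ has order $1/(nD)$. So (1) fails if $D\to\infty$.

For fixed $D$, the empirical-score variance expansion in [5] applies. With homogeneous means it reads
$$
p^2\hat\sigma_{\rm AS}^2=\sigma^2+\sum_d\operatorname{Var}T_d+o_p(\sigma^2).
$$
The sum equals $p(1-p)/\{N\pi(1-\pi)\}\sim\sigma^2$. Finally, $HH^\top=DI+A$, so $K^+\succeq(1-1/\mu)H^\top H$. ∎
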